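# A Short Proof of the AMSE Expansion for IV-LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Navjeevan and Salahub (2026) derive the approximate mean squared error (AMSE) of the IV-LASSO estimator under Gaussian errors and use it to select a dictionary and penalty. This note gives a short proof of their expansion. The key moment comes from an affine change of variables that rescales the LASSO fit while holding the residual fixed. Monotonicity of the fit and the Gaussian Poincaré inequality control the remainder. The argument needs neither Stein identities nor a sparsity bound for the fitted model. It works under weaker conditions and gives the criterion as an exact expectation. Their feasible selection theorem follows from the same estimates.

## 1 Introduction

### Setup

A researcher who estimates an IV first stage by LASSO must pick a dictionary and a penalty. First-order theory offers no guidance, since all sufficiently accurate fits give the structural estimate the same limit law (Belloni et al., 2012). Ma, Navjeevan and Salahub (2026), henceforth MNS, separate the candidates at second order. Their main theorem writes the squared error of candidate $c$ as

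$$n(\widehat\beta_c-\beta)^2=C_0+Q_c+r_c. \tag{1}$$

Here $C_0$ is shared by all candidates, $\mathbb E[Q_c]$ is asymptotic to an explicit criterion $S_c$, and $r_c=o_p(S_c)$. Their second theorem shows that a feasible criterion attains the smallest $S_c$ asymptotically.

### Existing Proof

I describe the argument of MNS as it is laid out in their main text and slides. It starts from the Jacobian formula of Tibshirani and Taylor (2012). The second moment of the IV numerator is computed with the second-order Stein identity of Bellec and Zhang (2021), and another Stein calculation removes a cross term. Further Stein bounds show that the expected product of the squared numerator and the denominator error is negligible. The assumptions make the dimension of the fitted model comparable to the sparsity index $s_c$, and $s_c=o(\sqrt n)$ is used to control higher-order terms.

### Contribution

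The proof below rests on three observations.

- **Rescaling the fit leaves the residual unchanged.** This map has Jacobian determinant $(1-t)^d$, where $d$ is the effective dimension. One change of variables gives the numerator moment, with $d^2+d$ appearing as the second derivative of $(1-t)^{-d}$ at zero. No cross term arises.
- **The overfitting term is nonnegative when measured from the noiseless fit.** Markov's inequality therefore controls it through its mean.
- **The denominator is linear in the noise up to a negligible error.** Its leading contribution is a cubic form in centered Gaussians, which has mean zero. No mixed higher moment has to be bounded.

The only asymptotic facts needed about the first stage are that it is consistent and that $d$ diverges. Four conditions of MNS thus drop out of the main theorem (Section 2.2). Apart from the LASSO optimality conditions and elementary probability, its proof uses only the Gaussian Poincaré inequality. I prove both main results of MNS, but do not treat their supplementary non-Gaussian extension.

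### Related Literature

The criteria, the moment formula (8) and the common centering in Section 3 are due to MNS. The form of (1), and the use of vanishing odd moments, go back to Nagar (1959) and Donald and Newey (2001). Lemma 1 reproves standard LASSO geometry (Tibshirani and Taylor, 2012).

Integration along normal cones is the classical route to Steiner formulas. The closest relative of (7) that I know is Proposition 4.6 of McCoy and Tropp (2014), which concerns a centered Gaussian projected onto a cone. Kato (2009) and Zhou (2014) use related changes of variables for shrinkage estimators.

The prediction bound in Lemma 3 follows Bickel et al. (2009) and Belloni and Chernozhukov (2013). Bellec and Tsybakov (2017) exploit the Lipschitz property of the prediction error, and van de Geer (2018) compares the noisy and noiseless LASSO. Lemma 5, which the main theorem does not need, is the variance bound of Bellec and Zhang (2021) and follows their strategy.

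Section 2 proves the expansion and Section 3 treats feasible selection. An appendix shows that keeping the full denominator correction leads to the same AMSE.

## 2 Theory and Infeasible Criterion

### 2.1 Framework

Write $\|\cdot\|$ for the Euclidean norm. The instruments are held fixed, and the stacked model is

$$y=\beta x+\varepsilon,\qquad x=\Pi+v,$$

with $\Pi\in\mathbb R^n$ nonrandom. There is a fixed number of candidates. Candidate $c$ has a nonrandom dictionary $Z_c\in\mathbb R^{n\times p_c}$ and penalty $\lambda_c>0$, and its first stage is

$$\widehat\pi_c\in\arg\min_\pi\ \frac1{2n}\|x-Z_c\pi\|^2+\lambda_c\|\pi\|_1,\qquad \widehat\Pi_c=Z_c\widehat\pi_c .$$

The structural estimate is $\widehat\beta_c=y'\widehat\Pi_c/x'\widehat\Pi_c$, set to zero if $\widehat\Pi_c=0$. The effective dimension $d_c$ is the rank of the set of columns $Z_{c,j}$ with $|Z_{c,j}'(x-\widehat\Pi_c)|=n\lambda_c$. Put

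$$H=\frac{\|\Pi\|^2}{n},\qquad h_c=\frac{\mathbb E[\Pi'\widehat\Pi_c]}{n},\qquad \widehat h_c=\frac{x'\widehat\Pi_c}{n},$$

$$\mathcal A_c=\min_{a\in\mathbb R}\frac{\mathbb E\|\widehat\Pi_c-a\Pi\|^2}{n}=\frac{\mathbb E\|\widehat\Pi_c\|^2}{n}-\frac{h_c^2}{H}. \tag{2}$$

The minimum is attained at $a=h_c/H$.

### 2.2 Conditions

**Assumption 1 (Gaussian Sampling).** The pairs $(\varepsilon_i,v_i)$ are i.i.d. centered Gaussian with a fixed nonsingular covariance matrix. Their variances are $\sigma_\varepsilon^2,\sigma_v^2$ and their covariance is $\sigma_{\varepsilon v}\ne0$. The quantity $H$ is bounded away from zero and infinity.

Write $\Pi=Z_c\pi_c^0+\xi_c$, where $\pi_c^0$ is nonrandom with support $T_c$ of size $s_c\ge1$. Let $\delta_{-T}$ denote the coordinates of $\delta$ outside $T$.

**Assumption 2 (First Stage).** For constants $c_\lambda>1$, $C_a\ge0$ and $\alpha,\kappa_0,\underline\phi>0$, each candidate satisfies the following.

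1. Every column of $Z_c$ has norm $\sqrt n$.
2. $\|\xi_c\|\le C_a\sqrt{s_c}$.
3. $\lambda_c\ge c_\lambda\sigma_v\sqrt{2\{\log(2p_c)+\alpha\log\log(p_c\vee n)\}/n}$.
4. If $(c_\lambda-1)\|\delta_{-T_c}\|_1\le(c_\lambda+1)\|\delta_{T_c}\|_1$, then $\|Z_c\delta\|/\sqrt n\ge\kappa_0\|\delta_{T_c}\|_1/\sqrt{s_c}$. If $\delta$ has at most $2s_c$ nonzero entries, then $\|Z_c\delta\|^2/n\ge\underline\phi\|\delta\|^2$.
5. $\sqrt{s_c}\,\lambda_c\to0$.

**Assumption 3 (Partial Beta-min).** For each candidate $k_c\to\infty$, where $k_c$ counts the indices $j$ with

$$|\pi^0_{c,j}|\ge b_c:=\frac4{\sqrt{\underline\phi}}\left\{\frac{(1+c_\lambda^{-1})\lambda_c\sqrt{s_c}}{\kappa_0}+C_a\sqrt{\frac{s_c}n}\right\}.$$

These conditions are implied by Assumptions 1–3 of MNS. Those authors impose the lower sparse eigenvalue bound at a larger order. They also require four further conditions: an upper sparse eigenvalue bound, $s_c=o(\sqrt n)$, $s_c=O(k_c)$, and

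$$\log(p_c/k_c)/k_c\to0. \tag{3}$$

Of these four I use only (3), and only for feasible selection.

### 2.3 Infeasible Criterion

The criterion of MNS is

$$S_c=\frac{\sigma_\varepsilon^2\mathcal A_c}{h_c^2}+\frac{\sigma_{\varepsilon v}^2\mathbb E[d_c^2+d_c]}{nh_c^2}.$$

We will see that $h_c/H\to1$, so for large $n$ we may define

$$N_0=\frac{\varepsilon'\Pi}{\sqrt n\,H},\qquad N_c=\frac{\varepsilon'\widehat\Pi_c}{\sqrt n\,h_c},\qquad \ell_c=\Big(\frac1{h_c}+\frac1H\Big)\frac{\Pi'v}{n}.$$

**Theorem 1 (Infeasible AMSE Criterion).** *Let Assumptions 1–3 hold. Set*

$$C_0=N_0^2,\qquad Q_c=N_c^2-N_0^2-2\ell_cN_0^2,$$

*and define $r_c$ by (1). Then:*

*(i) for all large $n$, $\mathbb E[C_0]=\sigma_\varepsilon^2/H$ and $\mathbb E[Q_c]=S_c>0$;*

*(ii) $\max_c|r_c|/\mathbb E[Q_c]\to_p0$.*

This contains Theorem 1 of MNS, which asserts that a decomposition satisfying (ii) exists with $\mathbb E[C_0]=\sigma_\varepsilon^2/H+O(n^{-1})$ and $0<\mathbb E[Q_c]=S_c(1+o(1))$.

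Since the number of candidates is fixed, the proofs treat one candidate and omit the subscript $c$. They use the *Gaussian Poincaré inequality* (Bogachev, 1998, Theorem 1.6.4): for locally Lipschitz $F$ with $F(v)$ and $\nabla F(v)$ square integrable,

$$\operatorname{Var}F(v)\le\sigma_v^2\,\mathbb E\|\nabla F(v)\|^2 .$$

### 2.4 Proof: LASSO Geometry

A vector $\pi$ solves the LASSO problem with response $w\in\mathbb R^n$ if and only if

$$g:=\frac{Z'(w-Z\pi)}{n\lambda}\quad\text{satisfies}\quad\|g\|_\infty\le1\ \text{ and }\ g_j=\operatorname{sign}(\pi_j)\text{ whenever }\pi_j\ne0. \tag{4}$$

Write $\mu(w)=Z\pi$, so that $\widehat\Pi=\mu(x)$. Let $E=\{j:|g_j|=1\}$, and let $P$ be the orthogonal projection onto the column span of $Z_E$, which has rank $d$. Partition $\mathbb R^n$ into finitely many *cells* according to the set $E$ and the signs $g_E$.

**Lemma 1 (Cells).**

*(i) For all $w,\tilde w$, $\|\mu(w)-\mu(\tilde w)\|^2\le(w-\tilde w)'(\mu(w)-\mu(\tilde w))$. In particular, $\mu$ and the cells are well defined, $\mu$ is 1-Lipschitz, and $\|\mu(w)\|\le\|w\|$.*

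*(ii) $P\mu(w)=\mu(w)$, and $\mu(w)-Pw$ is constant on each cell. The Jacobian of $\mu$ is $P$ almost everywhere.*

*(iii) For $t<1$, the map $w\mapsto w-t\mu(w)$ is a bijection of each cell onto itself.*

*Proof.* (i) By (4),

$$(g-\tilde g)'(\pi-\tilde\pi)=(\|\pi\|_1-\tilde g'\pi)+(\|\tilde\pi\|_1-g'\tilde\pi)\ge0.$$

Multiplying by $n\lambda$ gives the inequality. The other claims follow from Cauchy–Schwarz and $\mu(0)=0$.

(ii) The support of $\pi$ lies in $E$, so $P\mu(w)=\mu(w)$. On a cell, $Z_E'(w-\mu(w))=n\lambda g_E$ is constant, and hence so is $P(w-\mu(w))=Pw-\mu(w)$. A convex combination of two triples $(w,\pi,g)$ from one cell satisfies (4) with the same $E$ and $g_E$. The cells are therefore convex, and their boundaries have measure zero.

(iii) By (4), $(1-t)\pi$ is a solution at $w-t\mu(w)$ with the same $g$. The map thus keeps the residual and multiplies the fit by $1-t$. Its inverse is the map of the same form that multiplies the fit by $1/(1-t)$. ∎

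On a cell $\mathcal C$, the map in (iii) is affine with determinant $\det(I-tP)=(1-t)^d$. So for every measurable $F\ge0$ and $t<1$,

$$\int_{\mathcal C}F(w-t\mu(w))\,dw=(1-t)^{-d}\int_{\mathcal C}F(w)\,dw. \tag{5}$$

### 2.5 Proof: Cross-Moments

Let $f$ be the density of $x\sim N(\Pi,\sigma_v^2I)$. For any vector $z$,

$$f(x-z)/f(x)=\exp\{(v'z-\tfrac12\|z\|^2)/\sigma_v^2\}. \tag{6}$$

**Lemma 2 (Generating Function).** *Let $\zeta$ be either $v$ or $\varepsilon$, with $\sigma^2=\operatorname{Var}(\zeta_i)$ and $\gamma=\operatorname{Cov}(\zeta_i,v_i)$. For $t\gamma<1$,*

$$\mathbb E\exp\{t\zeta'\widehat\Pi-\tfrac12t^2\sigma^2\|\widehat\Pi\|^2\}=\mathbb E[(1-t\gamma)^{-d}]. \tag{7}$$

*Consequently,*

$$\mathbb E[v'\widehat\Pi]=\sigma_v^2\mathbb E[d],\qquad \mathbb E[(\varepsilon'\widehat\Pi)^2]=\sigma_\varepsilon^2\mathbb E\|\widehat\Pi\|^2+\sigma_{\varepsilon v}^2\mathbb E[d^2+d]. \tag{8}$$

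*Proof.* Write $\zeta=(\gamma/\sigma_v^2)v+\eta$, where $\eta\sim N(0,(\sigma^2-\gamma^2/\sigma_v^2)I)$ is independent of $v$. Integrate out $\eta$ and use (6). The left side of (7) becomes

$$\mathbb E\big[f(x-t\gamma\widehat\Pi)/f(x)\big]=\int f(w-t\gamma\mu(w))\,dw.$$

Summing (5) over the cells gives (7).

For (8), differentiate at $t=0$, once with $\zeta=v$ and twice with $\zeta=\varepsilon$. To justify this, note that for $|t|\le t_0$ the integrand on the left and its first two derivatives are bounded by a polynomial in $\|\zeta\|,\|x\|$ times $\exp(t_0\|\zeta\|\|x\|)$. This bound is integrable for small $t_0$. The right side is a finite sum. ∎

### 2.6 Proof: First-Stage Bounds

The next lemma is the only place where Assumption 2 enters.

**Lemma 3 (Consistency and Growth).** *$\mathbb E\|\widehat\Pi-\Pi\|^2=o(n)$ and $\Pr(d\ge k)\to1$.*

*Proof.* By a Gaussian union bound, $\|Z'v/n\|_\infty\le\lambda/c_\lambda$ with probability at least $1-(\log n)^{-\alpha}$. Work on this event. Let $\delta=\widehat\pi-\pi^0$ and $\rho=\|Z\delta\|/\sqrt n$. Comparing the objective at $\widehat\pi$ and $\pi^0$ gives

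$$\tfrac12\rho^2\le C_a\sqrt{s/n}\,\rho+\lambda\big\{(1+c_\lambda^{-1})\|\delta_T\|_1-(1-c_\lambda^{-1})\|\delta_{-T}\|_1\big\}.$$

If the term in braces is positive, then $\delta$ lies in the cone of Assumption 2(4). That term is therefore always at most $(1+c_\lambda^{-1})\sqrt s\,\rho/\kappa_0$. Hence $\rho\le\frac12\sqrt{\underline\phi}\,b$.

The fit lies in the span of $d$ columns, so $\widehat\Pi=Z\tilde\pi$ for some $\tilde\pi$ with at most $d$ nonzero entries. Suppose $d<k$. Then $\tilde\pi_j=0$ for some $j$ with $|\pi_j^0|\ge b$, and $\tilde\pi-\pi^0$ has at most $2s$ nonzero entries. This forces $\rho\ge\sqrt{\underline\phi}\,b$, a contradiction. So $d\ge k$.

Parts 3 and 5 of Assumption 2 give $s/n\to0$ and $b\to0$, so $\|\widehat\Pi-\Pi\|/\sqrt n\to_p0$. By Lemma 1(i) and Poincaré, this variable has variance at most $\sigma_v^2/n$. It therefore also tends to zero in mean square. ∎

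Now set

$$a=h/H,\qquad m=\widehat\Pi-a\Pi,\qquad R=\big(n\mathcal A+\mathbb E[d^2+d]\big)^{1/2},$$

so that $\mathbb E[\Pi'm]=0$ and $\mathbb E\|m\|^2=n\mathcal A\le R^2$. Lemma 3 gives $a\to1$, $\mathcal A\to0$ and $R\to\infty$. By (8) and Cauchy–Schwarz, $\sigma_v^2\mathbb E[d]=\mathbb E[v'(\widehat\Pi-\Pi)]=o(n)$. Since $d\le n$, it follows that $\mathbb E[d^2]=o(n^2)$. Thus

$$S\asymp R^2/n,\qquad R\to\infty,\qquad R/n\to0. \tag{9}$$

**Lemma 4 (Inner Products).** *Each of $v'm$, $\varepsilon'm$ and $\Pi'(m-v)$ is $O_p(R)$.*

*Proof.* Let $q=\widehat\Pi-\mu(\Pi)$ be the difference between the noisy and noiseless fits, and let $G=v'q$. Lemma 1(i) and (8) give

$$0\le\|q\|^2\le G,\qquad \mathbb E[G]=\sigma_v^2\mathbb E[d]\le\sigma_v^2R. \tag{10}$$

So $G=O_p(R)$ by Markov's inequality. The vector $m-q=\mu(\Pi)-a\Pi$ is nonrandom, and $\|m-q\|^2\le2\mathbb E\|m\|^2+2\mathbb E\|q\|^2=O(R^2)$. Hence $v'm=G+v'(m-q)=O_p(R)$.

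Next, $\varepsilon'm=(\sigma_{\varepsilon v}/\sigma_v^2)v'm+\eta'm$, with $\eta$ independent of $v$ as in Lemma 2. The last term has second moment at most $\sigma_\varepsilon^2R^2$.

Finally, $\Pi'(m-v)$ has mean zero and gradient $-(I-P)\Pi$ in $v$. Since $(I-P)\widehat\Pi=0$, this gradient equals $(I-P)m/a$. Poincaré bounds the variance by $\sigma_v^2R^2/a^2$. ∎

### 2.7 Proof: Completing the AMSE Criterion

*Proof of Theorem 1.* (i) We have $\mathbb E[N_0^2]=\sigma_\varepsilon^2/H$, while (2) and (8) give $\mathbb E[N^2]=\sigma_\varepsilon^2/H+S$. The product $\ell N_0^2$ is odd in $(\varepsilon,v)$ and so has mean zero. Hence $\mathbb E[Q]=S$, which is positive by (9).

(ii) Expanding $n\widehat h=(\Pi+v)'(a\Pi+m)$ and applying Lemma 4 gives

$$\frac{\widehat h}{h}=1+\ell+\frac{\Pi'(m-v)+v'm}{nh}=1+\ell+O_p(R/n). \tag{11}$$

Since $\ell=O_p(n^{-1/2})$, (9) and (11) show that $\widehat h>0$ with probability tending to one and that $(h/\widehat h)^2=1-2\ell+O_p(R/n)$. Also $N_0=O_p(1)$, and Lemma 4 gives

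$$N-N_0=\frac{\varepsilon'm}{\sqrt n\,h}=O_p(R/\sqrt n).$$

When $\widehat h>0$ we have $n(\widehat\beta-\beta)^2=N^2(h/\widehat h)^2$, so

$$
\begin{aligned}
r&=N^2\big\{(h/\widehat h)^2-1+2\ell\big\}-2\ell\,(N^2-N_0^2)\\
&=O_p\Big(\Big(1+\frac{R^2}n\Big)\frac Rn+\frac1{\sqrt n}\Big(\frac R{\sqrt n}+\frac{R^2}n\Big)\Big).
\end{aligned}
$$

By (9), $r/S=O_p(R^{-1}+R/n+n^{-1/2})=o_p(1)$. ∎

## 3 Feasible Selection

### 3.1 The Feasible Criterion

Given a pilot estimate $\check\beta$, let $\widehat\sigma_\varepsilon^2=\|y-\check\beta x\|^2/n$ and $\widehat\sigma_{\varepsilon v}=x'(y-\check\beta x)/n$. The feasible criterion and common centering of MNS are

$$\widehat S_c=\frac{\widehat\sigma_\varepsilon^2\|\widehat\Pi_c\|^2+\widehat\sigma_{\varepsilon v}^2(d_c^2+d_c)}{n\widehat h_c^2},\qquad B_n=\widehat\sigma_\varepsilon^2\Big(\frac1H-\frac{2\Pi'v}{nH^2}\Big),$$

with $\widehat S_c=\infty$ if $\widehat h_c=0$. Let $\widehat c$ minimize $\widehat S_c$.

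**Theorem 2 (Feasible AMSE Selection).** *Let Assumptions 1–3 and (3) hold, and let $\check\beta\to_p\beta$. Then*

$$\max_c\frac{|\widehat S_c-B_n-S_c|}{S_c}\to_p0,\qquad \frac{S_{\widehat c}}{\min_cS_c}\to_p1.$$

Because $\mathbb E[Q_c]=S_c$, this contains every part of Theorem 2 of MNS, which assumes a $\sqrt n$-consistent pilot.

### 3.2 Proof: Concentration of the Effective Dimension

**Lemma 5 (Variance Bound).** *With $\bar d=\mathbb E[d]$ and a universal constant $C$, $\operatorname{Var}(d)\le C\bar d\log(ep/\bar d)$.*

*Proof.* Take $q$ and $G$ as in (10). Apply (5) to $F(w)=f(w+t\mu(\Pi))$, multiply by $(1-t)^d$, and sum over cells. By (6),

$$\mathbb E\big[(1-t)^d\exp\{(tG-\tfrac12t^2\|q\|^2)/\sigma_v^2\}\big]=1.$$

Since $\|q\|^2\le G\le\|v\|^2$, we may differentiate twice at zero as in Lemma 2. Together with (10), this gives

$$\mathbb E[(G-\sigma_v^2d)^2]=\sigma_v^2\mathbb E\|q\|^2+\sigma_v^4\bar d\le2\sigma_v^4\bar d. \tag{12}$$

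The gradient of $G$ is $q+Pv$, so Poincaré gives $\operatorname{Var}(G)\le2\sigma_v^4\bar d+2\sigma_v^2\mathbb E\|Pv\|^2$.

The range of $P$ is spanned by some $d$ linearly independent columns, and $\mathbb E\exp(\chi_j^2/4)=2^{j/2}$. Summing over sets of columns, for any $\theta>0$,

$$\mathbb E\big[\theta^d\exp\{\|Pv\|^2/(4\sigma_v^2)\}\big]\le\sum_{j=0}^p\binom pj(\sqrt2\,\theta)^j\le e^{\sqrt2\,\theta p}.$$

Take $\theta=\bar d/p$. Jensen's inequality yields $\mathbb E\|Pv\|^2\le4\sigma_v^2\bar d\{\sqrt2+\log(p/\bar d)\}$. The lemma follows from $\sigma_v^4\operatorname{Var}(d)\le2\operatorname{Var}(G)+2\mathbb E[(G-\sigma_v^2d)^2]$. ∎

By Lemma 3, $\bar d\ge k/2$ for large $n$. Lemma 5 and (3) then give $d/\bar d\to1$ in mean square, and hence

$$(d^2+d)/\mathbb E[d^2+d]\to_p1. \tag{13}$$

### 3.3 Proof: Completing Feasible Consistency

*Proof of Theorem 2.* The norm $\|m\|$ is 1-Lipschitz in $v$, so Poincaré gives $\|m\|=\sqrt{n\mathcal A}+O_p(1)$. Lemma 4 gives $\Pi'm=O_p(\sqrt n+R)$. The vectors $\widehat\Pi$ and $m$ have the same component orthogonal to $\Pi$. Using (9), we therefore have

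$$\|\widehat\Pi\|^2-\frac{(\Pi'\widehat\Pi)^2}{nH}=\|m\|^2-\frac{(\Pi'm)^2}{nH}=n\mathcal A+O_p(R).$$

Since $v'\widehat\Pi=a\Pi'v+v'm$, Lemma 4 and (11) also give

$$\frac{\Pi'\widehat\Pi}{n\widehat h}=1-\frac{v'\widehat\Pi}{n\widehat h}=1-\frac{\Pi'v}{nH}+O_p(R/n).$$

The law of large numbers and $\check\beta\to_p\beta$ make $\widehat\sigma_\varepsilon^2$ and $\widehat\sigma_{\varepsilon v}$ consistent. Substituting the last two displays into $\widehat S$ yields

$$\widehat S-B_n=\frac{\widehat\sigma_\varepsilon^2\mathcal A}{\widehat h^2}+\frac{\widehat\sigma_{\varepsilon v}^2(d^2+d)}{n\widehat h^2}+O_p(R/n).$$

By (9), (11) and (13), the right side is $S(1+o_p(1))$. This proves the first claim.

Let $\omega_n$ be the maximum in that claim. When $\omega_n<1$,

$$(1-\omega_n)S_{\widehat c}\le\min_c\widehat S_c-B_n\le(1+\omega_n)\min_cS_c,$$

which proves the second. ∎

## 4 Conclusion

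The AMSE expansion for IV-LASSO follows from elementary geometry of the fit, once the first stage is consistent and its effective dimension diverges. The complexity cost $d^2+d$ comes from the change in volume when the fit is rescaled. Concentration of the effective dimension is needed only to estimate that cost from the data.

## Appendix: The Full Denominator Correction

Neither theorem depends on this appendix. Let $\Delta=\widehat h/h-1$. The expansion of MNS keeps the correction $N^2\Delta$, whereas Theorem 1 keeps its leading part $N_0^2\ell$. The difference is negligible in mean as well as in probability, so no contribution to their AMSE has been moved into the remainder.

**Proposition A.** *Under Assumptions 1–3, $\mathbb E|N^2\Delta-N_0^2\ell|=o(S)$. Hence $\widetilde Q=N^2(1-2\Delta)-N_0^2$ has mean $S(1+o(1))$, and (1) holds with $\widetilde Q$ in place of $Q$ and a remainder that is $o_p(S)$.*

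*Proof.* Write $|X|_j=(\mathbb E|X|^j)^{1/j}$ and $D=N-N_0$. By (12), which does not use (3), $|G|_2=O(R)$. The three bounds of Lemma 4 therefore hold in mean square, and so

$$|D|_2=O(R/\sqrt n),\qquad|\Delta-\ell|_2=O(R/n),\qquad\mathbb E[\Delta]=O(R/n).$$

From $\|\widehat\Pi\|\le\|x\|$ we get $|D|_4=O(\sqrt n)$ and $\|\nabla\widehat h\|=\|\widehat\Pi+Px\|/n\le2\|x\|/n$. The eighth-moment Poincaré inequality (Pisier, 1986, Theorem 2.2) states that

$$\mathbb E|F(v)-\mathbb EF(v)|^8\le C\sigma_v^8\,\mathbb E\|\nabla F(v)\|^8$$

for integrable, locally Lipschitz $F$, with $C$ universal. It gives $|\Delta-\mathbb E\Delta|_8=O(n^{-1/2})$.

Now write

$$N^2\Delta-N_0^2\ell=N_0^2(\Delta-\ell)+2N_0D\Delta+D^2\,\mathbb E\Delta+D^2(\Delta-\mathbb E\Delta).$$

By Hölder's inequality, the first three terms have absolute means $O(R/n)$, $O(R/n+R^2/n^{3/2})$ and $O(R^3/n^2)$. The absolute mean of the last is at most

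$$|D|_2^{3/2}\,|D|_4^{1/2}\,|\Delta-\mathbb E\Delta|_8=O(R^{3/2}/n).$$

Each of these is $o(S)$ by (9). ∎
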